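# Unconditional Enforcement of Part-Whole Relationships in Compact Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Zhigulin and Seung stored $M$ wholes made from $n$ parts in a symmetric rectified network with one neuron per whole. They proved that, under an inequality on the synaptic strengths, an active whole silences every part outside it. Under the same inequality, we construct a symmetric rectified network with only $O(n+(nM)^{1/3})$ neurons in which enforcement is unconditional. For every stimulus and at every stable steady state, the active parts lie in a single whole. The stable states that detect a whole have exactly the same part activities as in the original network. For wholes of equal size, making up at most half of the sets of that size, we refine the bound and show that it is optimal up to a constant factor among symmetric rectified networks. Storing the hardest family on $n$ parts takes $\Theta(2^{n/3}n^{-1/6})$ neurons. The constructions use high-precision weights, and they are not claimed to preserve basins of attraction.

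---

A perceptual system can use its knowledge of wholes to restrict which parts are seen together. In the interactive activation model [13], this knowledge resides in a layer with one neuron for each word. Jain, Zhigulin and Seung [11] analyzed a symmetric version of this architecture with the theory of permitted and forbidden sets [9]. Their enforcement theorem (Theorem 2 of [11]) gives a parameter regime in which a detected whole suppresses all foreign parts, however strongly the stimulus drives them.

This guarantee has two limitations. It costs a neuron for each whole, and it applies only while one of those neurons is active. If they are all silent, an illegal combination of parts may be stable.

Networks without a layer of wholes are economical, but the known storage rules are exact only for special families. These include families determined by the cliques of a graph [6, 19] and families arising from distance geometry [4]. Distributed hidden layers can support exponentially many stable states [15]. However, those states are combinations of a few basic patterns, rather than a freely prescribed list.

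Here we remove both limitations for arbitrary families of wholes. We replace most of the layer of wholes by a recurrent decoder and determine the stable states of the resulting network for all stimuli. We then show that the number of neurons is governed by the cube root of the information in the family.

## 1 Network model

There are $n$ parts and a family $\mathcal F$ of $M$ distinct wholes. Each whole is a nonempty set of parts, and we write $\xi_i^a=1$ if $i\in a$ and $\xi_i^a=0$ otherwise. As in [11], the wholes are assumed to cover the parts. The largest whole has $k$ parts. Logarithms are to base 2.

All our networks obey

$$\dot y+y=[b+Jy]^+,\qquad y\ge0, \tag{1}$$

with $J$ symmetric. We specify a network by its energy $\frac12y^TQy-b\cdot y$, where $Q=I-J$. Parts are represented by P-neurons with activities $P_i$ and total activity $s=\sum_iP_i$. The stimulus $B\in\mathbb R^n$ reaches only these neurons.

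Fix $\beta>0$, $\gamma>0$, $\sigma\ge0$ and $\alpha>1$. For a subfamily $\mathcal C\subseteq\mathcal F$, define

$$
\begin{aligned}
d_a(P)&=\gamma\sum_{i\in a}P_i-\sigma\sum_{j\notin a}P_j,\\
E_P&=\frac{1-\beta}{2}|P|^2+\frac\beta2s^2-B\cdot P,\\
E_{\mathcal C}&=\sum_{a\in\mathcal C}\Big(\frac12W_a^2-W_ad_a(P)\Big)+\alpha\sum_{\{a,a'\}\subseteq\mathcal C,\ a\ne a'}W_aW_{a'}.
\end{aligned}
$$

The network of [11] has energy $E_P+E_{\mathcal F}$. We call it the *unary network*.

Our network is built from a *generator* for $\mathcal F$, which is a list of $G$ gates with values $v_1,\dots,v_G$. A *free* gate may take either of the values 0 and 1. A *computing* gate takes the value $v_g=[A_{g0}+\sum_{h<g}A_{gh}v_h]^+$, where the coefficients are real. There are $n$ distinct output gates. For every setting of the free gates, the outputs must equal $(1-\xi_j^a)_{j=1}^n$ for some $a\in\mathcal F$, and every whole must occur.

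The *decoder* has one neuron $w$ and two neurons $p_g,q_g$ for each gate. We write $x=(w,p,q)$, and we write $z_j$ for the neuron $p_g$ of the $j$th output gate. Define

$$
r_g=\begin{cases}p_g+q_g-w,&g\text{ free},\\ p_g-q_g-A_{g0}w-\sum_{h<g}A_{gh}p_h,&g\text{ computing},\end{cases}
\qquad
H(x)=\sum_g\Big(\frac12r_g^2+\rho\,p_gq_g\Big),
$$

where $\rho=3+\sum_{g,h}|A_{gh}|$ and $A_{gh}=0$ for free $g$.

Each setting of the free gates determines a decoder state $c$, called a *code* of the whole that is output. It has $w=1$ and $p_g=v_g$, with $q_g$ chosen so that $r_g=0$. By induction on $g$, the zeros of $H$ in the nonnegative orthant are exactly the nonnegative multiples of codes.

Choose a subfamily $\mathcal C$ of at most $n$ wholes that covers the parts, and give each part an *echo neuron* $U_j$. The *compact network* has energy

$$
\begin{aligned}
E={}&E_P+E_{\mathcal C}+\Big(\tfrac12|U|^2-\eta\,U\cdot P\Big)+\Big(\tfrac12w^2-\gamma sw+(\gamma+\sigma)\,z\cdot P+KH(x)\Big)\\
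&+\alpha\sum_jU_j\sum_{a\in\mathcal C}W_a+K^{2/3}\,w\Big(\sum_jU_j+\sum_{a\in\mathcal C}W_a\Big).
\end{aligned}\tag{2}
$$

Here $\eta>0$ satisfies $1-\beta<\eta^2<1$. If $\gamma^2+\beta>1$, we also take $\eta<\gamma$ and choose $\alpha$ in (2) with $1<\alpha<\gamma/\eta$. The constant $K$ is large and does not depend on the stimulus.

Rescaling the decoder variables by positive constants makes every diagonal entry of $Q$ equal to one. We run the dynamics (1) in these units, so that no neuron has a self-connection. Rescaling preserves local minima, so the proofs use (2) as written. The compact network has at most $3n+2G+1$ neurons, and its P layer is that of the unary network.

A state *detects* the whole $a$ if $W_a>0$ or if $x$ is a positive multiple of a code of $a$. In the latter case, the parts of $a$ are marked by the silent neurons $z_j$.

## 2 Unconditional enforcement

The enforcement regime of [11] is

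$$\sigma^2+\beta^2+\gamma^2+2\sigma\beta\gamma>1. \tag{3}$$

In this regime, the active parts at every stable steady state of the compact network lie in one whole. Moreover, for every stimulus and every whole $a$, the unary and compact networks have the same P-layer activities at their stable states detecting $a$. This is Theorem 1 of the Appendix.

The idea is that the ray through a code of $a$ acts like the neuron $W_a$. Along this ray $H$ vanishes, and the decoder contributes $\frac12w^2-wd_a(P)$ to the energy. The difficulty is that connections are symmetric. The P layer therefore pushes back on the decoder, with a force that is not bounded in advance, and this could create spurious states.

The echo neurons prevent this. They are silent only if $w$ is large compared with the displacement that the P layer can cause. An active decoder is therefore close to a code. Inequality (3) then silences the foreign parts, which were the only source of the displacement, and so the code is exact.

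## 3 Storage and completion of wholes

We say that a network *stores* $\mathcal F$ if the nonempty sets of P-neurons that are active at its stable steady states, over all stimuli, are exactly the nonempty subsets of wholes. Suppose that (3) holds, together with

$$\beta<1,\qquad \gamma^2<\beta+\frac{1-\beta}{k}. \tag{4}$$

Then the compact network stores $\mathcal F$, and its activity stays bounded (Theorem 2). The boundedness condition of [11] is the second inequality in (4) with $n$ in place of $k$.

Completion also survives. If (3) holds and $\gamma^2>\beta$, every part of a detected whole with nonnegative input is active. All these conditions hold, for every family, when $\beta=3/4$, $\sigma=0$ and $\gamma^2=3/4+1/(8k)$.

## 4 States without recognition

The unary network can lose enforcement when no whole is detected. For example, let $\beta<1$ and $\gamma k<\sigma(n-k)$. A uniform positive stimulus then has a stable state in which all $n$ parts are active and every W-neuron is inhibited.

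In the compact network, the echo neurons take over in this situation. Each returns excitation to its own part, so that the P layer becomes winner-take-all. A single active part is always legal.

If $\gamma^2+\beta>1$, these single-part states disappear too, and every nonzero stable state detects a whole. When $\sigma=0$, this condition follows from (3). In that case the two networks have exactly the same nonzero stable P-layer activities.

## 5 The number of neurons

Let $T=2^n$ for a general family, or $T=\binom nk$ if every whole has exactly $k$ parts. We measure the information in the family by

$$\Lambda=M\log(2T/M). \tag{5}$$

Theorem 3 provides a generator for which the compact network has

$$O\big(n+\Lambda^{1/3}\big)\le O\big(n+(nM)^{1/3}\big) \tag{6}$$

neurons. Theorems 1 and 3 together are our main result. For example, any $n^2$ wholes can be enforced with $O(n)$ neurons. A lexicon of $M$ words of length $\ell$ over a fixed alphabet needs $O(\ell+(\ell M)^{1/3})$ neurons.

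The cube root arises because a decoder of size $L$ has order $L^2$ synapses and can read order $L$ digits from any one of them. No symmetric rectified network does essentially better. For wholes of equal size and $M\le T/2$, all but a fraction $2^{1-\Lambda/4}$ of families need $\Omega(n+\Lambda^{1/3})$ neurons to be stored (Theorem 4).

Over all families on $n$ parts, the worst-case cost of storage is $\Theta(2^{n/3}n^{-1/6})$ (Theorem 5). The corresponding cost for the unary network is $\Theta(2^nn^{-1/2})$.

## 6 Discussion

The steady-state computations of enforcement and completion do not require one neuron per whole. Even the analog values of the part activities can be reproduced by a much smaller distributed layer.

Several ingredients come from earlier work.

- The three-neuron instability behind (3) is from [11].
- Fearnley et al. [7] encode piecewise linear gates by squared residuals and products, and track the residuals backward through a circuit. Our function $H$ follows that idea. Šíma and Orponen [16] earlier simulated general networks by symmetric continuous-time ones.
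- Reading many digits from one weight is the bit extraction method [1, 17]. Table lookup by rows and columns is classical for threshold circuits [12].
- The lower bound combines the oriented matroid description of steady states [5] with sign pattern counting [8, 18].

What is added here is a coupling to the P layer that is exact for all stimuli and needs no bias inputs, together with matching bounds on network size.

The saving is in neurons, and it is paid for in precision. With $b$ bits per parameter there are at most $2^{bN(N+3)/2}$ networks of size $N$. In the setting of Theorem 4, size $O(\Lambda^{1/3})$ therefore requires $b=\Omega(\Lambda^{1/3})$ for most families. We do not propose the decoder as a biological circuit. We also do not show that it finds the whole closest to the stimulus. Since the recognition states are preserved, so is the multistability noted in [11].

## A Appendix: Stable states and storage bounds

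"Stable" means asymptotically stable within the nonnegative orthant, and local minima are taken in that orthant. The link between stability and energy goes back to [9]. We prove the form that we need.

**Lemma 1.** *The stable steady states of (1) are the strict local minima of its energy. Every Lyapunov stable steady state is a local minimum.*

*Proof.* Equation (1) reads $\dot y_u=-\min\{y_u,\partial_uE\}$. The steady states are thus the points with $\nabla E\ge0$ and $y\cdot\nabla E=0$, and they include all local minima. At every other point $\dot E<0$.

Let $y'$ be a steady state sufficiently close to a steady state $y$. By continuity, $y\cdot\nabla E(y')=y'\cdot\nabla E(y)=0$. Hence

$$E(y')-E(y)=\tfrac12(y'-y)\cdot(\nabla E(y)+\nabla E(y'))=0.$$

A strict local minimum is therefore an isolated steady state, and it is stable by Lyapunov's theorem. Conversely, all other points near a stable state flow to it, so they have strictly higher energy.

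Finally, suppose that $y$ is Lyapunov stable but is not a local minimum. Some trajectory with lower energy then stays as close to $y$ as we wish. By LaSalle's principle it accumulates at a steady state of lower energy, contradicting the displayed equation. $\square$

We also use two elementary facts.

* **Forbidden pairs.** If $Q_{uv}^2>Q_{uu}Q_{vv}$, then $u$ and $v$ are not both active at a local minimum, because their submatrix has a negative eigenvalue.
* **Deletion.** Silent neurons with $\partial_uE>0$ may be held at zero when testing for a strict local minimum. Near the state in question, lowering them to zero decreases $E$.

### A.1 Recognition by one W-neuron

Let $F(P)=E_P-\frac12\gamma^2s^2$. For a given stimulus, call $P$ a *recognition of $a$* if

1. $P$ is nonzero and supported in $a$;
2. $P$ is a strict local minimum of $F$ among nonnegative vectors supported in $a$;
3. $B_j<(\beta+\sigma\gamma)s$ for all $j\notin a$.

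The next lemma is the argument of [11], arranged to cover boundary cases.

**Lemma 2.** *Assume (3), and let $E_a(P,t)=E_P+\frac12t^2-t\,d_a(P)$.*

*(a) At a local minimum of $E_a$ with $t>0$, the vector $P$ is supported in $a$. If the minimum is strict, $P$ is a recognition of $a$.*

*(b) The unary network has a stable state with P-layer activity $P$ and $W_a>0$ if and only if $P$ is a recognition of $a$.*

*Proof.* (a) We have $d_a(P)=t>0$, so $P_i>0$ for some $i\in a$. For $j\notin a$, the Hessian in the variables $(P_i,P_j,t)$ is

$$\begin{pmatrix}1&\beta&-\gamma\\ \beta&1&\sigma\\ -\gamma&\sigma&1\end{pmatrix}.$$

Its determinant is $1-\sigma^2-\beta^2-\gamma^2-2\sigma\beta\gamma<0$. Take a direction of negative curvature, with its sign chosen so that $P_j$ does not decrease. If $\partial E_a/\partial P_j$ were zero, a small step in this direction would lower the energy. So this derivative is positive, and $P_j=0$.

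It follows that $t=\gamma s$, and the positive derivative equals $(\beta+\sigma\gamma)s-B_j$. For vectors supported in $a$,

$$E_a(P,t)=F(P)+\tfrac12(t-\gamma s)^2. \tag{7}$$

Hence a strict local minimum of $E_a$ gives a strict local minimum of $F$ among such vectors.

(b) Two W-neurons form a forbidden pair, so necessity follows from (a). Conversely, let $P$ be a recognition of $a$, set $W_a=\gamma s$, and set the other W-neurons to zero. The derivative for each of those neurons is at least $(\alpha-1)\gamma s>0$. The derivative for each part outside $a$ is also positive. Delete these neurons and apply (7). $\square$

### A.2 Accuracy of the decoder

We call all neurons outside the P layer *hidden*.

**Lemma 3.** *There is a constant $C$, independent of $K$, $P$ and $B$, such that the following holds for all sufficiently large $K$. Fix any $P\ge0$, and let the hidden neurons be at a local minimum of (2) for this $P$.*

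*(a) If $w=0$, then $x=0$.*

*(b) If $w>0$, then $U=0$ and $W=0$. There is a code $c$ of a whole $a$ such that*

$$\operatorname{supp}c\subseteq\operatorname{supp}x,\qquad \|x-wc\|_\infty\le Cs/K,\qquad w=d_a(P),$$

*and $H(x+tc)=H(x)$ for all $t$.*

*Proof.* (a) The energy at $tx$ is a constant plus $t^2KH(x)+t(\gamma+\sigma)z\cdot P$. Its derivative vanishes at $t=1$, and both coefficients are nonnegative. So $H(x)=0$. The only zero of $H$ with $w=0$ is $x=0$.

(b) Since $Q_{ww}=O(K)$ and $(K^{2/3})^2=K^{4/3}$, the neuron $w$ forms a forbidden pair with each U- and W-neuron when $K$ is large. Thus $U=W=0$. The condition $\partial E/\partial U_j\ge0$ now gives $\eta P_j\le K^{2/3}w$, so

$$s\le nK^{2/3}w/\eta. \tag{8}$$

The diagonal entries of $Q$ for $p_g$ and $q_g$ are $K(1+\sum_hA_{hg}^2)$ and $K$. The entry between them is at least $K(\rho-1)$. They form a forbidden pair by the choice of $\rho$, so $p_gq_g=0$.

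Next we bound the residuals. We have

$$\frac{\partial E}{\partial p_g}=Kr_g+K\rho q_g+f_g,\qquad f_g=e_g-K\sum_{h>g}A_{hg}r_h,$$

where $e_g=(\gamma+\sigma)P_j$ for the $j$th output gate and $e_g=0$ otherwise. There are three cases.

* If $p_g>0$, then $q_g=0$ and $Kr_g=-f_g$.
* If $q_g>0$, then $p_g=0$ and $0=\partial E/\partial q_g=\pm Kr_g$.
* If $p_g=q_g=0$, then $Kr_g\ge-f_g$. Also $r_g\le0$, because $r_g=-w$ for a free gate and $-Kr_g=\partial E/\partial q_g\ge0$ for a computing gate.

In every case,

$$K|r_g|\le|f_g|\le(\gamma+\sigma)s+\sum_{h>g}|A_{hg}|\,K|r_h|.$$

Downward induction on $g$ gives $\max_g|r_g|\le C_1s/K$, where $C_1$ depends only on $\gamma+\sigma$ and the generator.

Set each free gate to $v_g=1$ if $p_g>0$ and to $v_g=0$ otherwise. Let $c$ be the resulting code, and let $a$ be its whole. For a free gate,

$$(p_g,q_g)=(w+r_g)(v_g,1-v_g).$$

For a computing gate, with $\ell_g=A_{g0}w+\sum_{h<g}A_{gh}p_h$,

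$$(p_g,q_g)=\big([\ell_g+r_g]^+,\,[-\ell_g-r_g]^+\big).$$

The vector $wc$ obeys the same recursion with zero residuals. Rectification is 1-Lipschitz, so upward induction gives

$$\|x-wc\|_\infty\le C_2\max_g|r_g|\le Cs/K, \tag{9}$$

where $C_2$ depends only on the generator and $C=C_1C_2$.

By (8), the right side is at most $CnK^{-1/3}w/\eta$. There are finitely many codes. For large $K$, this error is therefore smaller than $w$ times the least positive entry of any code. This proves $\operatorname{supp}c\subseteq\operatorname{supp}x$.

Consequently $x+tc$ is nonnegative for small $|t|$. For every $t$, it has the same residuals as $x$, and all its products $p_gq_g$ vanish. So $H(x+tc)=H(x)$. The derivative of $E$ in the direction $c$ is then $w-d_a(P)$, and this must be zero. $\square$

### A.3 Stable states of the compact network

**Theorem 1.** *Let $\beta>0$, $\gamma>0$ and $\sigma\ge0$ satisfy (3), and fix a generator for $\mathcal F$. For all sufficiently large $K$, the compact network has the following properties for every stimulus $B\in\mathbb R^n$.*

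*(i) At every stable, or merely Lyapunov stable, steady state, the active parts are contained in one whole.*

*(ii) For each whole $a$ and vector $P$, there is a stable state that detects $a$ with P-layer activity $P$ if and only if the unary network has such a state.*

*(iii) A stable state that detects no whole has at most one active part. If $\gamma^2+\beta>1$, it is the zero state.*

*Proof.* By Lemma 1 it suffices to study local minima of (2). We divide them into three cases.

*Case 1: $w>0$.* Take $c$ and $a$ from Lemma 3, and keep $U=W=0$. For $P'\ge0$ and $t$ near $w$,

$$E\big(P',x+(t-w)c\big)=E_a(P',t)+(\gamma+\sigma)\sum_jP'_j\big(z_j-w(1-\xi_j^a)\big)+KH(x). \tag{10}$$

Up to a constant, this is $E_a$ with a shifted stimulus. Lemma 2(a) holds for all stimuli, so $P$ is supported in $a$.

Now fix $P$, and consider the nonnegative decoder states $x'$ supported in $\operatorname{supp}x$. On this face of the orthant, the energy is a constant plus

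$$\tfrac12(w'-\gamma s)^2+(\gamma+\sigma)z'\cdot P+\tfrac K2\sum_gr_g(x')^2.$$

This function is convex. Its terms are nonnegative, and they all vanish at $\gamma sc$, which lies on the face. The local minimum $x$ is a global minimum on the face, so all the terms vanish at $x$ too. By (9), $x=wc=\gamma sc$.

The state therefore detects $a$, and the shift in (10) is zero. If the minimum is strict, Lemma 2(a) shows that $P$ is a recognition of $a$.

*Case 2: $w=0$ and some $W_a>0$.* Lemma 3 gives $x=0$. The echo neurons and the other W-neurons are silent, since each forms a forbidden pair with $W_a$. On the remaining variables the energy is $E_a$. By Lemma 2(a), $P$ is supported in $a$, and it is a recognition of $a$ if the minimum is strict.

*Case 3: $w=0$ and $W=0$.* Here $x=0$ and $U=\eta P$. Suppose that two parts $i,j$ are active. Change $(P_i,P_j)$ by $(t,-t)$ and $(U_i,U_j)$ by $(\eta t,-\eta t)$. The energy changes by $(1-\beta-\eta^2)t^2<0$, which is impossible. So at most one part is active, and such a part belongs to some whole.

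Suppose further that $\gamma^2+\beta>1$ and that part $j$ is active. Choose $a\in\mathcal C$ containing $j$. Then $\partial E/\partial W_a=(\alpha\eta-\gamma)P_j<0$, which is again impossible. So $P=0$, and the entire state is zero.

Together with Lemma 2(b), these cases prove (i), (iii) and the forward implication of (ii).

For the converse, let $P$ be a recognition of $a$ and let $c$ be any code of $a$. Set $x=\gamma sc$ and $U=W=0$. For large $K$, the derivatives

$$\frac{\partial E}{\partial U_j}=K^{2/3}\gamma s-\eta P_j,\qquad \frac{\partial E}{\partial W_{a'}}=K^{2/3}\gamma s-d_{a'}(P)$$

are positive. So is $\partial E/\partial P_j=(\beta+\sigma\gamma)s-B_j$ for $j\notin a$. Delete all these neurons. At nearby states $(P',x')$ of the remaining ones,

$$E=F(P')+\tfrac12(w'-\gamma s')^2+(\gamma+\sigma)z'\cdot P'+KH(x')\ge F(P),$$

with equality at $(P,x)$. Equality forces $P'=P$ and $x'=\gamma sc'$ for some code $c'$. There are finitely many codes, so $c'=c$ in a small enough neighborhood. The state is thus a strict local minimum. $\square$

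### A.4 Completion, storage and boundedness

**Theorem 2.** *Assume the hypotheses of Theorem 1, with $K$ sufficiently large.*

*(i) If $\gamma^2>\beta$ and a stable state detects $a$, then $P_i>0$ for every $i\in a$ with $B_i\ge0$.*

*(ii) If (4) holds, the compact network stores $\mathcal F$. For every stimulus, all its trajectories are bounded and approach the set of steady states.*

*Proof.* (i) The vector $P$ is a recognition of $a$. If $P_i=0$, then $\partial F/\partial P_i=(\beta-\gamma^2)s-B_i<0$, contradicting local minimality.

(ii) Let $S$ be a nonempty subset of $a$, and choose $P\ge0$ with support $S$. Put $B_i=(1-\beta)P_i+(\beta-\gamma^2)s$ for $i\in a$, and $B_j=0$ for $j\notin a$. Then $P$ is a stationary point of $F$ in the coordinates of $a$. The Hessian in these coordinates has eigenvalues among $1-\beta$ and $1-\beta+(\beta-\gamma^2)|a|$, which are positive by (4). So $P$ is a recognition of $a$. Storage now follows from Theorem 1.

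For boundedness, we show that the quadratic part of (2) is positive at every nonzero nonnegative state. Set $B=0$. When $P=0$, all terms are nonnegative, and they vanish together only if $U=W=0$ and $w=H(x)=0$. This is the zero state.

It follows that for each fixed $P\ne0$, the minimum over the hidden neurons is attained. Scaling the hidden state shows that, at this minimum, $E-E_P$ is half the sum of the terms linear in the hidden state.

If $w=0$ and $W=0$ at the minimum, then

$$E=E_P-\tfrac12\eta^2|P|^2\ge\tfrac12(1-\eta^2)|P|^2>0.$$

Otherwise, either one W-neuron is the only active hidden neuron, or Lemma 3(b) applies. In both cases there is a whole $a$ with $d_a(P)>0$ and

$$E\ge E_P-\tfrac12d_a(P)^2-(\gamma+\sigma)Cs^2/K.$$

Let $\kappa=\beta+(1-\beta)/k$ and $s_a=\sum_{i\in a}P_i$. Then $d_a(P)\le\gamma s_a$, and the Cauchy–Schwarz inequality gives $E_P\ge\frac12\kappa s_a^2$. Also $E_P\ge\frac12\beta s^2$. Hence

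$$E\ge\Big(1-\frac{\gamma^2}{\kappa}\Big)\frac\beta2s^2-(\gamma+\sigma)Cs^2/K>0$$

for large $K$.

By homogeneity, the energy tends to infinity with the norm of the state, for every $B$. It does not increase along trajectories, so they are bounded. LaSalle's principle completes the proof. $\square$

### A.5 Small generators

Call an affine function of gate values a *quantity*. Each quantity takes finitely many values. The following operations cost $O(1)$ gates.

* **Tests.** The indicator of $\ell\ge0$ is $1-[-\ell/\delta]^++[-\ell/\delta-1]^+$, if $\delta>0$ is less than the magnitude of every negative value of $\ell$. Two such tests give a test for equality.
* **Multiplication by a bit.** If $e\in\{0,1\}$ and $D\ge\max|\ell|$, then $e\ell=[\ell+D(2e-1)]^+-De$.

In particular, the binary or ternary digits of a nonnegative integer can be extracted at $O(1)$ gates each. We test for the leading digit, subtract its contribution, and repeat.

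**Lemma 4.** *Let $X\subseteq\{0,\dots,T-1\}$ have $M\ge1$ elements, and put $\Lambda=M\log(2T/M)$. With $O(\log(2T)+\Lambda^{1/3})$ gates, one can form a quantity whose set of values is exactly $X$.*

*Proof.* List the elements as $X_1<\dots<X_M$. Consider a machine with registers $u,v$, initially $u=X_1$ and $v=0$, that reads ternary digits. A digit $d\in\{0,1\}$ replaces $v$ by $2v+d$. The digit 2 adds $v$ to $u$ and resets $v$ to zero. Each step costs $O(1)$ gates.

The *token* of a positive integer $m$ is its binary expansion followed by 2. It has length at most $\log m+2$, and reading it adds $m$ to $u$.

Write the tokens of the gaps $X_{i+1}-X_i$ in order. Together with one extra gap equal to 1, these are $M$ positive numbers with sum at most $T$. By concavity of the logarithm, the total length is at most $M(\log(T/M)+2)\le2\Lambda$.

Let $L=\lceil\log T+2+\Lambda^{1/3}\rceil$. Cut the positions of this string into blocks of length $L$, and group together the tokens that begin in the same block. There are at most $2L^2$ groups, each of length at most $2L$.

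If a group begins with the token of $X_{i+1}-X_i$, replace that token by the token of $X_{i+1}-X_1$. Then append zeros to reach length $3L$. Call the result a *page*. While the machine reads a page from its initial state, $u$ is always in $X$. Every element of $X$ appears either initially or during some page.

Place the pages in an array with $2L$ rows and $L$ columns, filling unused cells with zero strings. Let $Z_{ij}$ be the integer whose ternary digits are the page in cell $(i,j)$. Use sums of disjoint sets of free gates to choose a row, a column, and a stopping time in $\{0,\dots,3L\}$. Equality tests give row indicators $e_i$ and column indicators $e'_j$. The selected page is

$$Z=\sum_{j=1}^Le'_j\Big(\sum_{i=1}^{2L}Z_{ij}e_i\Big),$$

which needs only $L$ multiplications by a bit.

Extract the $3L$ digits of $Z$, replace those after the stopping time by zero, and run the machine. The final value of $u$ ranges over exactly $X$. Each stage uses $O(L)$ gates. $\square$

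**Theorem 3.** *Every family of $M$ wholes on $n$ parts has a generator with $O(n+\Lambda^{1/3})$ gates, where $\Lambda$ is given by (5) with $T=2^n$. If every whole has exactly $k$ parts, the same holds with $T=\binom nk$. The implied constants are absolute.*

*Proof.* For $T=2^n$, regard the wholes as $n$-bit integers. Apply Lemma 4, extract the bits, and output their complements.

Now let all wholes have $k$ parts. The case $k=n$ is trivial. By complementing the outputs if necessary, we may assume $1\le k\le n/2$. We use enumerative coding [3] for dense families and arithmetic coding [14] for sparse ones.

Suppose that nonnegative numbers $D(m,j)$, for integers $m\ge0$ and $j$, satisfy

$$D(0,0)=1,\qquad D(m,j)=D(m-1,j)+D(m-1,j-1).$$

Decode a number $u\in[0,D(n,k))$ as follows. Start with $j=k$. For $m=n,\dots,1$, test whether $u\ge D(m-1,j)$. If so, include part $m$, subtract $D(m-1,j)$ from $u$, and decrease $j$ by one.

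Each step splits an interval according to the recurrence. The numbers that decode to a given $k$-set therefore form a half-open interval of length $D(0,0)=1$. This interval contains exactly one integer. We apply Lemma 4 to the $M$ integers that represent the wholes, and then decode.

*Suppose $M>T/n$.* Take $D(m,j)=\binom mj$, so that $D(n,k)=T$. At each step, $D(m-1,j)$ is a linear combination of $k+1$ equality tests on $j$. Decoding costs $O(nk)$ gates, which is $O(n)$ if $k\le6$. If $k\ge7$, then $T\ge\binom n7\ge(n/7)^7$. In that case $nk\le n^2=O(M^{1/3})=O(\Lambda^{1/3})$.

*Suppose $M\le T/n$.* Put $\theta=k/n$ and $D(m,j)=\theta^{-j}(1-\theta)^{j-m}$. Then

$$D(m-1,j)=(1-\theta)D(m,j),\qquad D(m-1,j-1)=\theta D(m,j).$$

The current value of $D$ can thus be updated with $O(1)$ gates per step, and decoding costs $O(n)$ gates.

Since $k$ is a mode of the binomial distribution with parameters $n$ and $\theta$, we have $T\theta^k(1-\theta)^{n-k}\ge1/(n+1)$. So $D(n,k)\le(n+1)T$, and Lemma 4 is applied with $(n+1)T$ in place of $T$. Because $n+1\le2T/M$, this at most doubles $\Lambda$. The logarithmic term in Lemma 4 is $O(n)$ in both cases. $\square$

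### A.6 A matching lower bound

The lower bound allows any network of the form (1) with $n$ designated P-neurons. The symmetric weights are arbitrary real numbers, and self-connections and fixed biases are allowed.

We use two published results.

* The signs of the $N\times N$ minors of a real matrix with $N$ rows and rank $N$ determine the set of sign vectors of its kernel [2, Chapter 3].
* If $m\ge\ell$, then $m$ real polynomials of degree at most $d$ in $\ell$ variables realize at most $(8edm/\ell)^\ell$ patterns of signs in $\{-,0,+\}$. This is Warren's theorem [18] in the form given in [8].

**Theorem 4.** *Let $T=\binom nk$ and $1\le M\le T/2$, and define $\Lambda$ by (5). Consider the families of $M$ wholes of size $k$ that cover the parts. For all but a fraction $2^{1-\Lambda/4}$ of them, every storing network has at least $\max\{n,(\Lambda/4)^{1/3}-2\}$ neurons.*

*Proof.* Consider a network with $N$ neurons and fixed bias vector $b$. We first show that the sets of parts active at its stable states are determined by the signs of the maximal minors of $(Q\ \ {-I}\ \ {-b})$.

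By deletion, a steady state $y$ is a strict local minimum exactly when $d^TQd>0$ for all nonzero $d$ in the cone

$$\Gamma=\{d:\ d_u=0\text{ if }\partial_uE>0,\quad d_u\ge0\text{ if }y_u=0\}.$$

This condition fails exactly when some nonzero $d\in\Gamma$ has $d_u(Qd)_u\le0$ for every $u$. Such a vector clearly violates it. Conversely, if it fails, minimize $d^TQd$ over unit vectors in $\Gamma$. The minimum $\lambda$ is nonpositive, and the minimizer satisfies $(Qd)_u=\lambda d_u$ on its support.

The kernel of $(Q\ \ {-I}\ \ {-b})$ consists of the vectors $(y,Qy-\tau b,\tau)$. The stimulus can give arbitrary values to the P-components of the gradient. So the sign vectors with $\tau>0$ determine all sign patterns of $(y,\nabla E)$ that occur at steady states. Each such pattern determines $\Gamma$, and the sign vectors with $\tau=0$ then determine stability. This proves the claim.

The maximal minors are $m=\binom{2N+1}{N}\le4^N$ polynomials of degree at most $N$ in $\ell=N(N+3)/2\le m$ variables. Their number of sign patterns is at most

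$$(8eNm/\ell)^\ell\le2^{(2N+4)N(N+3)/2}\le2^{(N+2)^3}. \tag{11}$$

Smaller networks are included in this count, since they can be padded with isolated neurons of negative bias. Distinct families of $k$-sets have distinct collections of subsets. So (11) bounds the number of families that can be stored with at most $N$ neurons.

Let $N$ be the largest integer with $(N+2)^3\le\Lambda/4$. If $N<n$, there is nothing to prove. Otherwise $\Lambda\ge4n^3$, so $M\ge\Lambda/(n+1)\ge2n^2$. A uniformly chosen family of $M$ distinct $k$-sets then misses some part with probability at most $n(1-k/n)^M\le ne^{-2n}\le\frac12$.

Since $T/M\ge2$, the number of covering families is at least

$$\tfrac12\binom TM\ge\tfrac12(T/M)^M\ge2^{\Lambda/2-1}.$$

By (11), at most $2^{\Lambda/4}$ of them can be stored with $N$ or fewer neurons. $\square$

### A.7 The hardest families

We use Hansel's chain decomposition [10]. The subsets of an $m$-set can be partitioned into $\binom m{\lfloor m/2\rfloor}$ chains with the following property. Whenever $S\subset S'\subset S''$ are consecutive in a chain, some set between $S$ and $S''$ lies on a shorter chain.

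**Theorem 5.** *The least number of neurons with which every family of wholes on $n$ parts can be stored, in a symmetric network of the form (1), is $\Theta(2^{n/3}n^{-1/6})$.*

*Proof.* The lower bound is Theorem 4 with $k=\lfloor n/2\rfloor$ and $M=\lfloor T/2\rfloor$, for which $\Lambda=\Omega(2^n/\sqrt n)$.

For the upper bound, let $\Delta$ consist of all subsets of wholes. Storing $\mathcal F$ is the same as storing $\Delta\setminus\{\emptyset\}$. By Theorem 2, with $\beta=\gamma^2=3/4$ and $\sigma=0$, it suffices to find a small generator for the latter family.

Let $m=\lceil n/4\rceil$ and $\nu=\binom m{\lfloor m/2\rfloor}$. For each subset $R$ of the last $n-m$ parts, the family

$$\Delta_R=\{S\subseteq\{1,\dots,m\}:S\cup R\in\Delta\}$$

is closed under taking subsets. Following Hansel, we describe it by one ternary digit per chain.

On a given chain, the members of $\Delta_R$ are the first $t$ sets, for some $t$. The sets contained in a member of $\Delta_R$ on a shorter chain are the first $t_0\le t$. If $t\ge t_0+3$, apply the chain property to positions $t_0+1,t_0+2,t_0+3$. It gives a member of $\Delta_R$ on a shorter chain that contains the set at position $t_0+1$, a contradiction. So $t-t_0\in\{0,1,2\}$, and this is the digit that we record.

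Encode $R$ and its $\nu$ digits as one integer below $2^{n-m}3^\nu$. There are $2^{n-m}$ integers of this kind, one for each $R$. Lemma 4 generates them with

$$\Lambda=2^{n-m}(1+\nu\log3)=O(2^n/\sqrt n).$$

Extract $R$ and the digits, and process the chains in order of increasing length. One test per set decides whether it has a superset in $\Delta_R$ on a shorter chain. The sum of these tests is $t_0$. A second test per set compares its position with $t$. This recovers all membership bits of $\Delta_R$ with $O(2^m)$ gates.

Finally, choose $S\subseteq\{1,\dots,m\}$ with $m$ free gates, and select its membership bit with $O(2^m)$ equality tests and multiplications. Output $S\cup R$ if it is a nonempty member of $\Delta$, and output $\{1\}$ otherwise. The total number of gates is

$$O\big(n+2^m+(2^n/\sqrt n)^{1/3}\big)=O(2^{n/3}n^{-1/6}).\qquad\square$$
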